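# Polynomial Approximation of Minimal Consistent Linear Sets: Tractable in Dimension Four, NP-Hard in Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fixed dimensions $m$ in which a labeled sample from a linear subset of $\mathbb N^m$ can be efficiently compressed to a small consistent linear set. Integers are measured in unary, and $opt$ denotes the minimal size of a consistent linear set. For $m\ge5$ we show that, unless $P=NP$, no polynomial time algorithm finds a consistent linear set with $opt^{O(1)}$ generators, however large those generators are. For $m\le4$ we find one of size $opt^{O(1)}$ in polynomial time. In contrast, Abe's method for *unions* of linear sets is known to work in every fixed dimension.

The same threshold holds for learning. If $RP\ne NP$, linear sets are properly pac-learnable in polynomial time by hypotheses with polynomially many generators, independently of the length of the examples, exactly when $m\le4$. If the examples are written in binary, and the target is still measured in unary, this is the threshold for proper polynomial learnability itself. The threshold reflects the fact that the graph of a 3-polytope is planar, while that of a 4-polytope can be complete.

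## 1 Introduction

We study the problem of fitting a single linear set

$$\{b+c_1a_1+\dots+c_ka_k \mid c_1,\dots,c_k\in\mathbb N\}\subseteq\mathbb N^m$$

to positive and negative examples. The vector $b$ is the offset and the $a_i$ are the generators. A finite union of linear sets is called semilinear.

Abe [1] proved that semilinear sets in unary are polynomially learnable in dimensions 1 and 2. His proof gives an Occam algorithm, which compresses any sample to a consistent semilinear set of size polynomial in the optimum and logarithmic in the number of examples. He asked whether the result extends to higher dimensions, and whether linear sets can be learned *properly*, that is, with linear sets as hypotheses. Kopczyński and To [14, 20] answered the first question affirmatively for every fixed dimension.

We show how far the Occam approach can be carried on the second question. It succeeds up to dimension four and, under standard assumptions, in no higher dimension.

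## 2 Results and Significance

Our main result is a lower bound. Fix $m\ge5$, $k\ge1$ and $0<\eta<1$. Given a unary sample of $t$ examples, it is NP-hard to find a consistent linear set with at most $opt^k\,t^{1-\eta}$ generators. The exponent of $t$ is optimal, since $t$ generators always suffice. In particular there is no Occam algorithm in the sense of Blumer et al. [5], unless $P=NP$. If 3SAT requires time $2^{\nu^{\Omega(1)}}$ on formulas of length $\nu$, then even a quasi-polynomial bound in $opt$ is unattainable.

We complement this with an algorithm for $m\le4$ that finds a consistent linear set of size polynomial in $opt$ alone. The polynomial cannot be linear: already for $m=1$, it is NP-hard to achieve size $O(opt^{4/3-\eta})$.

Bounds of the first kind are known for finite automata, by Pitt and Warmuth [17] and Chalermsook et al. [7]. Abe proved hardness for factors below 2 for semilinear sets, and noted the contrast with [17]. We obtain a bound of the Pitt–Warmuth type for a subclass of the semilinear sets, although that subclass is learnable by semilinear hypotheses. Later work has treated the teaching of linear sets [11] and query learning of unions of modules [12]. We know of no earlier polynomial approximation or non-approximability result for the minimal consistent linear set in dimensions four and five.

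| | $1\le m\le4$ | fixed $m\ge5$ |
|---|---|---|
| Size attainable in polynomial time | $opt^{O(1)}$ (Thm 5.1) | $2^{opt^{O(1)}}$ (Thm 5.1) |
| Size unattainable unless $P=NP$ | $O(opt^{4/3-\eta})$ (Thm 5.5) | $opt^k\,t^{1-\eta}$ (Thm 5.2) |
| Succinct proper learning, unary examples | yes (Cor 5.1) | no, unless $RP=NP$ (Cor 5.2) |
| Proper learning, binary examples and unary concept size | yes (Cor 5.1) | no, unless $RP=NP$ (Cor 5.2) |

*Figure 1: Results on linear sets.*

Both sides of the threshold come from one observation. To shorten long examples, a hypothesis must commit to a period along each extreme ray of its cone. The periods of different rays constrain one another only through the faces that the rays share. Multiplying a period preserves every constraint already satisfied, so a bounded number of partial solutions can be merged at polynomial cost.

For $m\le4$ the constraints form planar graphs, and Baker's layering technique [3] divides them into boundedly many tractable parts. For $m=5$, the cone over a cyclic polytope [10] lets every pair of rays share a face. We use this to encode the list version of Label Cover studied by Barto and Kozik [4].

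Three further ideas have precedents. Lemma 5.2 is a quantitative relative of Katthän's description of the holes of an affine monoid by translated face lattices [13]. The coding of labels by primes, and the use of integers with distinct sums in Section 5.3, follow reductions in [1].

## 3 The Learnability Models

A learner is given $\epsilon$, $\delta$ and a bound $n$ on the unary size of the target. It draws labeled examples from an unknown distribution on vectors of norm at most $\lambda$, and it may be told $\lambda$. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$. It is *proper* if the hypothesis is a linear basis.

In the *unary model*, the running time is polynomial in $n,\epsilon^{-1},\delta^{-1}$ and $\lambda$. We call a proper learner *succinct* if the number of generators it outputs is polynomial in $n,\epsilon^{-1}$ and $\delta^{-1}$.

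In the *mixed model*, examples are written in binary and the running time is polynomial in $n,\epsilon^{-1},\delta^{-1}$ and $\log\lambda$. This is one of the two combinations of encodings that [1] sets aside.

Our learner uses a number of examples independent of $\lambda$, as [1] requires in the unary case. Our lower bounds do not need this restriction. In the unary model they make no claim about learners whose hypotheses may grow like a fixed power of $\lambda$.

## 4 Classes of Concepts Under Consideration

The dimension $m$ is fixed, and all polynomials may depend on it. The norm $|x|$ is the $\ell_1$ norm. For a finite set $A$ of vectors, $\langle A\rangle$ and $cone(A)$ are the sets of its nonnegative integer and nonnegative real combinations.

A *linear basis* is a pair $B=(b,A)$ with $b\in\mathbb N^m$ and $A$ a finite subset of $\mathbb N^m\setminus\{0\}$. We put

$$L(B)=b+\langle A\rangle,\qquad size(B)=|b|+\sum_{a\in A}|a|.$$

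Thus $card(A)\le size(B)$. The class of linear bases is $LB(m)$.

A basis is *consistent* with a sample $S=(S^+,S^-)$ if $S^+\subseteq L(B)$ and $S^-\cap L(B)=\emptyset$. If a consistent basis exists, $S$ is *realizable*, and $opt(S)$ is the least $n\ge1$ such that some consistent basis has size at most $n$.

If $(b,A)$ is consistent, then so is $(b,(S^+-b)\setminus\{0\})$. If $S^+$ is empty, a short vector outside $S^-$ with no generators will do. Hence $card(S^+)$ generators always suffice, and $opt(S)$ is polynomial in the unary length of $S$. Consistency with a unary sample can be checked in polynomial time, by dynamic programming over a box containing the examples.

Lower bounds pass to higher dimensions by padding examples with zeros, since generators with a nonzero new coordinate are then useless.

## 5 Technical Details

### 5.1 Approximability Results for Linear Sets

**Theorem 5.1**

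1. *For $m\le4$ there is an algorithm which, given a realizable sample $S$, finds a consistent basis in $LB(m)$ of size polynomial in $opt(S)$. It runs in time polynomial in $opt(S)$ and the binary length of $S$, and hence in time polynomial in the unary length of $S$.*
2. *For every fixed $m$ there is a polynomial $p$ such that, for realizable $S$, a consistent basis of size at most $2^{p(opt(S))}$ can be found in time polynomial in the unary length of $S$.*

There are $2^{O(s)}$ bases of size at most $s$, so Occam's razor [5] gives the following.

**Corollary 5.1** *For $m\le4$, $LB(m)$ has a succinct proper learner in both the unary and the mixed model.*

#### 5.1.1 Reduction to a Choice of Periods

The algorithm works in stages $(n,b)$, for $n=1,2,\dots$. Here $b$ ranges over the vectors of $\mathbb N^m$ of norm at most $n$ that lie coordinatewise below all positive examples. Put $P=S^+-b$ and $Y=S^--b$. A stage is *correct* if some consistent basis $(b,A)$ has size at most $n$. In that case $P\subseteq\langle A\rangle$ and $Y\cap\langle A\rangle=\emptyset$.

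Let $\Phi$ be the set of integer linear forms that are nonnegative on $P$ and have coefficients of absolute value at most $n^m$. Let

$$C=\{x\in\mathbb R^m\mid \varphi(x)\ge0\text{ for all }\varphi\in\Phi\}.$$

This cone contains $P$. It lies in the nonnegative orthant, because $\Phi$ contains the coordinate forms. Let $V$ be the set of primitive integer vectors on its extreme rays. We count $\{0\}$ and $C$ among the faces of $C$.

Each face is cut out by at most $m$ forms of $\Phi$. By this and Cramer's rule, the number of faces and the norms of the vectors in $V$ are polynomial in $n$. All of them can be computed in polynomial time.

**Lemma 5.1** *In a correct stage, $C\subseteq cone(A)$. Moreover, for each $v\in V$ there is an integer $1\le q_v^*\le n^m$ with $q_v^*v\in\langle A\rangle$.*

*Proof.* Let $E$ be a set of unit vectors forming a basis of a complement of the span of $A$. Then $cone(A)$ is a face of the full-dimensional cone $cone(A\cup E)$. The facets of the latter are given by forms $x\mapsto\pm\det(u_1,\dots,u_{m-1},x)$ with $u_i\in A\cup E$. By Hadamard's inequality their coefficients are at most $n^m$ in absolute value. So $cone(A)$ is defined by inequalities $\varphi\ge0$ with such coefficients. These inequalities hold on $P$, and hence on $C$.

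By Carathéodory's theorem, $v$ is a nonnegative combination of linearly independent vectors of $A$. Let $q_v^*$ be the absolute value of a nonzero maximal minor of these vectors. It is at most $n^m$, and by Cramer's rule it clears the denominators. □

Define the following numbers, all computable and polynomial in $n$:

$$\rho=n^m\max(\{1\}\cup\{|v|:v\in V\}),\qquad D=(n+card(V))\rho^m,\qquad R=1+D\cdot card(V)\cdot n^m\rho.$$

For $y\in C$, let

$$J(y)=\{\varphi\in\Phi\mid\varphi(y)<R\},\qquad F(y)=\{x\in C\mid\varphi(x)=0\text{ for all }\varphi\in J(y)\}.$$

Thus $F(y)$ is the face cut out by the walls that are close to $y$.

A lattice $\Lambda\subseteq\mathbb Z^m$ is *admissible* for a face $F$ if

- (a) $\Lambda$ has the same linear span as $F$, and has a basis of vectors of norm at most $m\rho$; and
- (b) no $y\in Y\cap C$ with $F(y)=F$ lies in $\langle P\rangle+\Lambda$.

A family $q=(q_v)_{v\in V}$ of positive integers *serves* $F$ if some lattice admissible for $F$ contains $q_vv$ for every $v\in V\cap F$. If $q$ serves $F$, then so does any family obtained by replacing each $q_v$ with a positive multiple.

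**Lemma 5.2** *In a correct stage, $q^*$ serves every face.*

*Proof.* We use the proximity theorem of Cook et al. [8], with zero objective function. It states: if an integer matrix $M$ has $r$ columns and all its minors are at most $\Delta$ in absolute value, and $Mz\le c$ has an integer solution, then every real solution is within $\ell_\infty$ distance $r\Delta$ of an integer solution.

Fix $F$. Put $u_v=q_v^*v$, and let $\Lambda$ be the lattice generated by the $u_v$ with $v\in V\cap F$. It suffices to show that $\Lambda$ is admissible.

The lattice contains $\dim F$ independent vectors of norm at most $\rho$. By the usual triangular construction, it has a basis consisting of combinations of these vectors with coefficients in $[0,1]$. This gives (a).

Suppose that $y$ violates (b). Since $P\subseteq\langle A\rangle$, the system

$$\sum_{a\in A}z_a\,a+\sum_{v\in V\cap F}\mu_v\,u_v=y,\qquad z_a\ge0,\quad \mu_v\text{ unrestricted},$$

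has an integer solution. It has at most $n+card(V)$ unknowns, and its minors are at most $\rho^m$ in absolute value.

Let $y'=y-D\sum_{v\in V\cap F}u_v$. For $\varphi\in J(y)$ we have $\varphi(y')=\varphi(y)\ge0$. For the other $\varphi\in\Phi$ we have

$$\varphi(y')\ge R-D\cdot card(V)\cdot n^m\rho>0.$$

Hence $y'\in C\subseteq cone(A)$, so the system has a real solution with every $\mu_v=D$. By proximity it has an integer solution with every $\mu_v\ge0$. Since $u_v\in\langle A\rangle$, this puts $y$ in $\langle A\rangle$, a contradiction. □

**Lemma 5.3** *In any stage, the admissible lattices of all faces can be listed in time polynomial in $n$ and the binary length of $S$.*

*Proof.* Condition (a) leaves polynomially many lattices. It remains to test whether $y\in\langle P\rangle+\Lambda$, where $y\in C$ and $F(y)=F$.

The forms in $J(y)$ vanish on $\Lambda$ and are nonnegative on $P$. So a representation of $y$ can use only those $x\in P$ with $\varphi(x)<R$ for all $\varphi\in J(y)$. Let $x$ be such a vector, or $y$ itself. Write $x=\sum\xi_vv$ with at most $m$ terms and rational $\xi_v\ge0$.

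If $v\notin F$, some $\varphi\in J(y)$ has $\varphi(v)\ge1$, and therefore $\xi_v<R$. If $v\in F$, then $\iota v\in\Lambda$, where $\iota\le(m\rho)^m$ is the absolute value of a nonzero maximal minor of the basis of $\Lambda$. In this case we may reduce $\xi_v$ modulo $\iota$. Thus $x$ can be replaced, modulo $\Lambda$, by an integer vector of norm polynomial in $n$.

Adjoin the basis vectors of $\Lambda$ and their negatives as further generators. The test now asks for a nonnegative integer solution of $m$ equations with polynomially bounded entries. For fixed $m$, Papadimitriou's algorithm [15] decides this in time polynomial in the number of unknowns and the magnitude of the entries. □

**Lemma 5.4** *In any stage, suppose that $q$ serves every face and that all $q_v\le\bar q$. Then one can compute in polynomial time a consistent basis with offset $b$ and at most $(m+1)\,card(P)$ generators. Each generator has norm at most $2mR\rho\bar q$ and lies coordinatewise below a member of $P$.*

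*Proof.* Put $w_v=Rq_vv$. Write each $x\in P$ as $\sum\xi_vw_v$, with at most $m$ terms and rational $\xi_v\ge0$. Set

$$c_v(x)=\max(0,\lfloor\xi_v\rfloor-1),\qquad \bar x=x-\sum_v c_v(x)\,w_v.$$

The coefficients remaining in $\bar x$ lie in $[0,2)$, and they are at least 1 wherever $c_v(x)>0$. In particular,

$$c_v(x)>0\ \Longrightarrow\ \bar x-w_v\in C.\tag{1}$$

Let $H$ consist of the nonzero vectors $\bar x$ and of those $w_v$ for which some $c_v(x)$ is positive. Then $H\subseteq C\cap\mathbb Z^m$ and $P\subseteq\langle H\rangle$, and the stated bounds hold.

Suppose that some $y\in Y$ is a sum of members of $H$. Then $y\in C$. Let $\Lambda$ be a lattice witnessing that $q$ serves $F(y)$. Call $v$ *involved* if $w_v$ is a summand, or if some summand $\bar x$ has $c_v(x)>0$.

For involved $v$ we have $y-w_v\in C$, using (1) in the second case. So for each $\varphi\in J(y)$,

$$R>\varphi(y)\ge Rq_v\varphi(v).$$

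As $\varphi(v)$ is a nonnegative integer, it is zero. Hence $v\in F(y)$ and $w_v\in\Lambda$. Every summand is therefore congruent modulo $\Lambda$ to $0$ or to a member of $P$. This gives $y\in\langle P\rangle+\Lambda$, contrary to (b). □

#### 5.1.2 The Planarity Lemma

This is the only step that restricts the dimension.

**Lemma 5.5** *For $m\le4$ there is a polynomial time procedure which, in a correct stage, finds a family $q$ that serves every face and has all $q_v\le n^{8m}$.*

*Proof.* By Lemma 5.2 the zero lattice is admissible for $\{0\}$, so every family serves that face.

For $1\le r\le\dim C$, let $G_r$ be the bipartite incidence graph between $V$ and the $r$-dimensional faces. It is a matching for $r=1$ and a star for $r=\dim C$. Otherwise it is drawn in the barycentric subdivision of the boundary of the polytope $\{x\in C:|x|=1\}$. That boundary is a sphere of dimension at most 2. So $G_r$ is planar.

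In each component of $G_r$, choose a root in $V$ and arrange the vertices in layers by distance from it. The faces occupy the odd layers. Divide them into two classes according to whether the layer is 1 or 3 modulo 4. Over all $r$, this gives at most eight classes.

Consider the subgraph formed by one class and its neighbours in $V$. Two faces of the class with a common neighbour lie in the same layer. So each component of this subgraph lies within three layers $h-1,h,h+1$. Delete the later layers and contract the earlier ones, if any, to a single vertex. The result is a planar graph of radius at most 3 that contains the component. A planar graph of radius $s$ has treewidth at most $3s+1$ [19], so our subgraph has treewidth at most 10.

On this subgraph form a constraint problem. Each $v$ takes a value $q_v\in\{1,\dots,n^m\}$. Each face $F$ takes an admissible lattice $\Lambda_F$. Each incidence requires $q_vv\in\Lambda_F$. The problem is solvable by Lemma 5.2, and its domains are available by Lemma 5.3. Binary constraint problems of bounded treewidth with listed domains are solvable in polynomial time [6, 9].

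Solve the problem for each class, giving the value 1 to the members of $V$ that do not occur in it. The coordinatewise product of these at most eight families serves every face. □

#### 5.1.3 Proof of Theorem 5.1

In each stage compute a candidate $q$. For part 1 use Lemma 5.5, skipping the stage if the procedure fails. For part 2 take $q_v=(n^m)!$, which has polynomially many bits and, in a correct stage, is a multiple of $q_v^*$.

If $q$ serves every face, output the basis of Lemma 5.4. That basis is consistent whether or not the stage is correct. A correct stage always produces an output, so the algorithm stops with $n\le opt(S)$.

The generators are distinct vectors of $\mathbb N^m$ of norm at most $2mR\rho\bar q$. The size is therefore at most $n+(2mR\rho\bar q+1)^{m+1}$, which gives both size bounds. In part 2 the output can still be written in unary in polynomial time, since there are at most $(m+1)\,card(P)$ generators, each below a positive example. □

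### 5.2 Non-approximability from Dimension Five On

In the next three theorems $m\ge5$ is fixed and samples are written in unary.

**Theorem 5.2** *Fix $k\ge1$ and $0<\eta<1$. Given a sample $S$ of $t$ examples and an integer $n$, it is NP-hard to distinguish between the following cases.*

1. *Some consistent basis in $LB(m)$ has size at most $n$.*
2. *Every consistent basis in $LB(m)$ has more than $n^kt^{1-\eta}$ generators.*

**Theorem 5.3** *Let $p$ be a polynomial and let $f(\lambda)=\lambda^{o(1)}$. Unless $RP=NP$, no proper learner for $LB(m)$ in the unary model has its number of output generators bounded by $p(n,\epsilon^{-1},\delta^{-1})f(\lambda)$.*

**Theorem 5.4** *Suppose that, for some $\theta>0$, 3SAT on formulas of length $\nu$ cannot be decided in deterministic time $O(2^{\nu^\theta})$. Then for some $c>0$, no polynomial time algorithm finds, for every realizable sample, a consistent basis in $LB(m)$ with $O\big(2^{2^{c\sqrt{\log opt}}}\big)$ generators.*

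A learner in the mixed model has no time to write more generators than Theorem 5.3 allows. Together with Corollary 5.1, this gives the threshold for learning.

**Corollary 5.2** *If $RP\ne NP$, the following are equivalent for a fixed $m\ge1$.*

1. *$LB(m)$ has a succinct proper learner in the unary model.*
2. *$LB(m)$ has a proper learner in the mixed model.*
3. *$m\le4$.*

All three theorems follow from one transformation. It suffices to treat $m=5$.

#### 5.2.1 The Transformation

A *constraint system* has variables $1,\dots,N$, labels $1,\dots,K$, and constraints $(i,j,\Pi)$, where $i\ne j$ and $\Pi$ is a set of allowed pairs of labels. It is *$d$-list satisfiable* if there are label sets $\Gamma_i$, each of size at most $d$, such that $\Gamma_i\times\Gamma_j$ meets $\Pi$ for every constraint $(i,j,\Pi)$.

**Fact 5.1** *There is a constant $0<\beta\le1$ with the following property. From a 3CNF formula of length $\nu$ and an integer $\ell\ge1$, one can construct in time $\nu^{O(\ell)}$ a constraint system with $K=7^\ell$. If the formula is satisfiable, so is the system. Otherwise the system is not $d$-list satisfiable for any $d$ with $d^2<2^{\beta\ell}$.*

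Indeed, the PCP theorem [2] and parallel repetition [18] give such a system in which, in the second case, no assignment satisfies more than a $2^{-\beta\ell}$ fraction of the constraints. A random choice from satisfying lists of size at most $d$ would satisfy an expected fraction of at least $1/d^2$ (cf. [4]).

Let a constraint system and an integer $1\le d\le K$ be given. By adding unconstrained variables, assume that $N$ is at least $K$, at least the number of constraints, and at least 160. There are then $K$ distinct primes $p_1,\dots,p_K$ in the interval $(N,N^2]$. Put

$$Q=p_1\cdots p_K,\qquad T=N^d,\qquad U=QT+1.$$

For $1\le s\le2N$ let $\gamma(s)=(1,s,s^2,s^3,s^4)$, a vector of norm at most $80N^4$. Let $C$ now denote the cone generated by these vectors. To variable $i$ we assign

$$v_i=\gamma(2i-1),\qquad w_i=\gamma(2i).$$

We need three properties.

- **(C1)** Any five of the $\gamma(s)$ are linearly independent, by Vandermonde's determinant. So each facet of $C$ contains exactly four of them.
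- **(C2)** If a sum of vectors of $C$ lies in $cone(\gamma(s),\gamma(s'))$, then so does every summand. To see this, use the linear form that takes the value $(r-s)^2(r-s')^2$ at $\gamma(r)$.
- **(C3)** The integer points of $cone(v_i,w_i)$ are exactly $\langle v_i,w_i\rangle$, since the first two coordinates of $v_i,w_i$ form a matrix of determinant 1.

The positive examples are:

- **(P1)** $0$, and $w_i$ and $Qv_i$ for every $i$.
- **(P2)** For every $i$, the $T$ vectors $w_i+av_i$ with $1\le a\le T$. We call these *row $i$*.

Let $\lambda_0$ be the largest norm of a positive example, and put $W=\lambda_0(80N^4)^4$. The negative examples are:

- **(N1)** For every facet $G$ of $C$, the vector
$$y_G=Q\,\big(W(x_1+x_2+x_3+x_4)-z\big).$$
Here $x_1,\dots,x_4$ are the vectors $\gamma(s)$ on $G$, and $z$ is one fixed $\gamma(s)$ not on $G$. Note that $y_G\in\mathbb N^5\setminus C$.
- **(N2)** For every constraint $(i,j,\Pi)$, the vectors $gUv_i+g'Uv_j$. Here $g,g'$ range over the pairs of positive divisors of $Q$ for which no $(e,e')\in\Pi$ has both $p_e\mid g$ and $p_{e'}\mid g'$.

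No vector receives both labels. We call (P1), (N1) and (N2) the *core*. It has at most $1+2N+(2N)^4+4^KN$ examples. Since $T\le Q\le N^{2K}$, the whole sample can be written in unary in time $N^{O(K)}$.

Informally, (N1) confines the useful generators to $C$. Row $i$ can then be compressed only by a short period along $v_i$. The primes that this period shares with $Q$ form a short list of labels, and (N2) checks these lists.

**Lemma 5.6** *If the system is satisfiable, some consistent basis has size at most $N^{10}$.*

*Proof.* Let $\sigma$ be a satisfying assignment. Take offset $0$ and, for each $i$, the generators

$$p_{\sigma(i)}v_i\qquad\text{and}\qquad w_i+av_i\quad(0\le a<p_{\sigma(i)}).$$

The size is at most $160N^9\le N^{10}$. All positive examples are generated. All generators lie in $C$, so no example of type (N1) is generated.

Suppose that an example $gUv_i+g'Uv_j$ of type (N2) is generated. By (C2) and (C1), only $p_{\sigma(i)}v_i$ and $p_{\sigma(j)}v_j$ can be used. As $U$ is prime to $Q$, we get $p_{\sigma(i)}\mid g$ and $p_{\sigma(j)}\mid g'$. Since $(\sigma(i),\sigma(j))\in\Pi$, this contradicts the choice of $g,g'$. □

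**Lemma 5.7** *Suppose that the system is not $d$-list satisfiable, and let $B$ be any basis consistent with the core. Then for some $i$, every member of row $i$ that lies in $L(B)$ is itself a generator of $B$.*

*Proof.* Since $0$ is a positive example, the offset is $0$, and $L(B)$ is closed under addition. By (P1) it contains $Q\gamma(s)$ for every $s$.

*Step 1: every generator $u$ with $|u|\le\lambda_0$ lies in $C$.* Otherwise $u$ violates the inequality of some facet $G$. Take $x_1,\dots,x_4,z$ as in (N1), and let $\Delta=|\det(x_1,\dots,x_4,z)|$. By Cramer's rule and Hadamard's inequality,

$$\Delta u=\sum_{s=1}^4\alpha_sx_s-\zeta z$$

for integers $\alpha_s,\zeta$ with $|\alpha_s|\le W$. Moreover $\zeta\ge1$, because $u$ and $z$ lie strictly on opposite sides of $G$. But then

$$y_G=Q\Delta\cdot u+(\zeta-1)\cdot Qz+\sum_{s=1}^4(W-\alpha_s)\cdot Qx_s\ \in L(B),$$

contrary to (N1).

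*Step 2: for some $i$, $B$ has no generator $hv_i$ with $1\le h\le T$.* Suppose instead that every $i$ has such a generator $h_iv_i$. Put

$$g_i=\gcd(h_i,Q),\qquad \Gamma_i=\{e: p_e\text{ divides }g_i\}.$$

Since $g_i\le N^d$ and each $p_e>N$, the set $\Gamma_i$ has at most $d$ members.

Choose $0\le c<Q$ with $ch_i\equiv g_iU\pmod Q$. Then $ch_i<QT<g_iU$, so $g_iU$ is a nonnegative integer combination of $h_i$ and $Q$. Hence $g_iUv_i\in L(B)$ for every $i$.

Some constraint $(i,j,\Pi)$ is not met by $\Gamma_i\times\Gamma_j$. Then $g_iUv_i+g_jUv_j$ lies in $L(B)$ and is an example of type (N2), a contradiction.

*Step 3.* Take $i$ from Step 2, and write a member $w_i+av_i$ of row $i$ as a sum of generators. Each summand has norm at most $\lambda_0$, so it lies in $C$ by Step 1. By (C2) and (C3) it lies in $\langle v_i,w_i\rangle$. Comparing coefficients of $w_i$, exactly one summand involves $w_i$. Any other summand would be $hv_i$ with $1\le h\le T$, and there is no such generator. So the sum has only one term. □

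#### 5.2.2 Proof of Theorem 5.2

Choose a constant $d\ge3$ with $\eta(d+1)>10k+1$, and then a constant $\ell$ with $2^{\beta\ell}>d^2$. Apply Fact 5.1 and the transformation, and put $n=N^{10}$. As $K$ is constant, this takes polynomial time, and $t=O(N^{d+1})$.

A satisfiable formula gives case 1, by Lemma 5.6. For an unsatisfiable formula, Lemma 5.7 shows that every consistent basis has at least $T=N^d$ generators. On the other hand,

$$n^kt^{1-\eta}=O\big(N^{10k+(1-\eta)(d+1)}\big)=o(N^d).$$

This gives case 2 once $N$ exceeds a constant, which padding ensures. □

#### 5.2.3 Proof of Theorem 5.3

We turn a learner into a test for satisfiability, following Pitt and Valiant [16]. The accuracy must not depend on the length $T$ of the rows. This is why Lemma 5.7 assumes consistency only with the core.

Let $n=N^{10}$, $\epsilon=N^{-5}$ and $\delta=1/4$. Choose an integer $\kappa\ge1$ with $p(n,\epsilon^{-1},\delta^{-1})\le N^\kappa$ for large $N$. Build the sample with $d=\kappa+2$ and a constant $\ell$ satisfying $2^{\beta\ell}>d^2$. The largest norm $\lambda$ is polynomial in $N$, so $f(\lambda)\le N$ for large $N$. The learner therefore outputs at most $N^{\kappa+1}\le T/2$ generators.

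Spread probability $1/2$ uniformly over the core and probability $1/2$ uniformly over the rows. Run the learner on this distribution within its time bound. Accept if its output has at most $T/2$ generators and error at most $\epsilon$. Both conditions can be checked in polynomial time.

If the formula is satisfiable, the examples come from a target of size at most $n$. We then accept with probability at least $1/2$, even allowing for approximate sampling with fair coins.

Suppose that the formula is unsatisfiable, and let $B$ have error at most $\epsilon$. The core has $O(N^4)$ members, so for large $N$ each has probability greater than $\epsilon$. Hence $B$ is consistent with the core. Also, $B$ misses at most $2NT\epsilon<T/2$ members of any row. By Lemma 5.7 it has more than $T/2$ generators, so we never accept. Thus 3SAT is in $RP$. □

#### 5.2.4 Proof of Theorem 5.4

Take $\ell=\lfloor(\theta/2)\log_7\nu\rfloor$ and $d=\lceil2^{\beta\ell/2}\rceil-1$. Then

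$$K\le\nu^{\theta/2},\qquad d=\nu^{\Omega(1)},\qquad \log N=O(\log^2\nu).$$

For a sufficiently small constant $c$, we have $2^{c\sqrt{\log N^{10}}}\le d$ for all large $\nu$.

On a satisfiable formula, the supposed algorithm therefore returns a consistent basis with $O(2^d)<T$ generators. On an unsatisfiable formula no such basis exists, by Lemma 5.7. Building the sample, running the algorithm within its time bound and checking the output take time

$$N^{O(K)}=2^{O(\nu^{\theta/2}\log^2\nu)}.$$

This contradicts the assumption on 3SAT. □

### 5.3 Non-approximability in Dimension One

**Theorem 5.5** *Fix $m\ge1$ and $0<\eta<1/3$. Unless $P=NP$, no polynomial time algorithm finds, for every realizable unary sample, a consistent basis in $LB(m)$ of size $O(opt^{4/3-\eta})$.*

#### 5.3.1 Proof of Theorem 5.5

We take $m=1$ and reduce from 3-colorability of a graph on the vertices $1,\dots,N$.

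Choose positive integers $r_i$ and $a_{ic}$, for vertices $i$ and colors $c\in\{1,2,3\}$, that satisfy no nontrivial integer linear relation whose coefficients have absolute values summing to at most 6. A greedy choice must avoid only polynomially many values at each step, so these integers are polynomially bounded. Put $b_{ic}=r_i-a_{ic}$.

Let $X$ be the largest of the $|a_{ic}|$ and $|b_{ic}|$, and put $U=10(X+1)$. For an integer $M$ chosen below, put $Z=2M^2$ and

$$A_{ic}=\{Z(U+a_{ic})+x: 0\le x<M\},\qquad B_{ic}=\{Z(U+b_{ic})+Mx: 0\le x<M\}.$$

Call the members of these sets *candidates*. They lie strictly between $0.9UZ$ and $1.1UZ$. The set

$$A_{ic}+B_{ic}=\{Z(2U+r_i)+x: 0\le x<M^2\}$$

does not depend on $c$, and we call it *row $i$*.

The positive examples are $0$ and the members of all rows. The negative examples are the non-candidates in $[1,1.5UZ]$, and the members of $A_{ic}+A_{jc}$ for every edge $ij$ and color $c$.

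Adding two candidates causes no carry in their remainders modulo $Z$. By the choice of the $r_i$ and $a_{ic}$, we therefore have the following.

- (i) A sum of two candidates lies in row $i$ only if, for some $c$, one is in $A_{ic}$ and the other in $B_{ic}$.
- (ii) A sum of two candidates lies in $A_{ic}+A_{jc}$ only if one is in $A_{ic}$ and the other in $A_{jc}$.

Suppose that $\sigma$ is a proper coloring. Take offset $0$ and the generators $\bigcup_i(A_{i\sigma(i)}\cup B_{i\sigma(i)})$. Sums of two generators exceed $1.8UZ$, and sums of three exceed every example. So by (ii) this basis is consistent. Its size is at most $5NUM^3$.

Suppose that the graph is not 3-colorable, and take any consistent basis. Its offset is $0$, and each generator is a candidate or exceeds $1.5UZ$. A member of a row is less than $2.2UZ$. It is therefore either a generator or the sum of two generators that are both candidates.

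If every $i$ had a generator in some $A_{ic}$, these choices would color the graph, and a monochromatic edge would generate a negative example. So some $i$ has none. By (i), all $M^2$ members of row $i$ are generators, and the size exceeds $M^4$.

Finally take $M=(5NU)^\kappa$, for a constant integer $\kappa$ with $(3+1/\kappa)(4/3-\eta)<4$. The sample has polynomial unary length. In the colorable case $opt\le M^{3+1/\kappa}$, so the supposed algorithm returns a consistent basis of size $o(M^4)$. It thereby decides 3-colorability. □

## 6 Open Problems

For $m\le4$, and assuming $P\ne NP$, the best exponent of $opt$ lies between $4/3$ and the large constant implicit in Theorem 5.1. We do not know its value in any of these dimensions.

For $m\ge5$, a gap remains between Theorem 5.4 and the upper bound $2^{opt^{O(1)}}$. Suppose that Fact 5.1 could be strengthened to polynomial time, with $d$ any sufficiently small fixed power of $\nu$ and $K$ bounded by a fixed polynomial in $d$. The same transformation would then give a lower bound of $2^{opt^{\Omega(1)}}$ under the assumption of Theorem 5.4. We leave open whether this bound holds without such a strengthening.
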